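# The approximation threshold of the optimal median problem with 0–1 data

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $K$ arrays of length $T$, the Optimal Median Problem asks for a convex combination of them whose median is as large as possible. Benati and Rizzi proved that it is APX-hard, even if all entries are 0 or 1. We determine the approximation threshold of this 0–1 case. It is a computable constant $\gamma$, defined through compound Poisson processes, with $2.375\le\gamma\le 2.6$. Every ratio smaller than $\gamma$ is NP-hard to achieve, and every ratio larger than $\gamma$ is achieved in randomized polynomial time. For arbitrary entries in $[0,1]$ and fixed $\varepsilon>0$, we also show that a median of at least half the optimum minus $\varepsilon$ can be found in randomized polynomial time.

**Keywords** Median optimization · Quantile optimization · Hardness of approximation · Randomized rounding · Covering with violations

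## 1 Introduction

Let $R$ be a matrix with $T$ rows and $K$ columns. The problem studied here is to choose nonnegative weights $\lambda_1,\dots,\lambda_K$, summing to one, that maximize the median of the entries of $R\lambda$. When the columns are the past returns of $K$ assets, the solution is the portfolio of highest median return. Replacing the median by a low quantile gives Value-at-Risk optimization.

The model is due to Benati and Rizzi [5]. Their main theorem states that it is APX-hard, already for 0–1 matrices. The proof is a reduction from node cover in graphs of degree at most three. Combined with the bound $100/99$ for that problem [7], it excludes only ratios below 1.002. Here we find the exact threshold for the same class of matrices. It is a constant $\gamma\in[2.375,\,2.6]$: no smaller ratio is possible in polynomial time unless P = NP, and a randomized polynomial time algorithm attains any larger one. The constant can be computed to any precision, but we have no closed form for it.

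With nonnegative data, the problem is a covering linear program in which some constraints may be violated [12]. For these programs Ahmed and Xie [1] and Jiang and Xie [10] give a ratio equal to the number of allowed violations plus one, that is, $(T+1)/2$ for the median. We know of no earlier constant ratio for 0–1 data. Constant guarantees are available if extra violations are accepted [15], but this changes the quantile. For bounded entries, the sampling method of Cheng et al. [6] gives any fixed additive error, in quasi-polynomial time. Teh and Goldberg [14] prove APX-hardness for the related problem of minimizing the number of violated inequalities over the simplex.

Several of our tools are borrowed. The reduction uses partition systems in the manner of Feige [8], and it groups vertices into blocks as in the fortification technique of Moshkovitz [11]. Barman et al. [3,4] showed that a Poisson expectation gives the tight ratio for concave coverage objectives. Our objective is not concave and our variables are continuous, so a whole family of compound Poisson processes has to be considered. The analysis of multiplicative updates by relative entropy follows Freund and Schapire [9].

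In Sect. 2 we state the problem, define $\gamma$, bound it, and derive a dual description of it. In Sect. 3 we turn this dual description into a reduction from Label Cover. In Sect. 4 we give two algorithms, a deterministic rounding for small optimal values and a randomized search for large ones. Together they match the lower bound, and the threshold is stated in Theorem 13. Section 5 lists some open questions.

## 2 The optimal median problem and the constant $\gamma$

Let $R=(r_{ij})$ be a rational $T\times K$ matrix with $T$ odd. Let $R_i$ be its row $i$, and let $p=(T+1)/2$. The median $\mathrm{med}\{z\}$ of $z\in\mathbf R^T$ is its $p$-th largest entry. For a vector $x\ge0$ we write $|x|=\sum_jx_j$.

**Definition 1** The *Optimal Median Problem* is
$$z^*=\max\{\mathrm{med}\{R\lambda\}:\ \lambda\ge0,\ |\lambda|=1\}.$$
For $R\ge 0$, an algorithm has *ratio* $c$ if it returns a feasible $\lambda$ with $\mathrm{med}\{R\lambda\}\ge z^*/c$. A randomized algorithm must do so with probability at least $2/3$.

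We say that $x\ge0$ *covers* row $i$ if $R_ix\ge1$. If $R\ge0$ and $z^*>0$, then by scaling
$$1/z^*=\min\{|x|:\ x\ge0,\ x\text{ covers at least }p\text{ rows}\}.\tag{1}$$

A row with $R_ix=y<1$ can be brought to level 1 by scaling $x$ up, or by adding weight to columns drawn at random according to $x$. The next definition models all combinations of these two moves.

**Definition 2** A *scheme* $P$ consists of a *drift* $a\ge0$ and finitely many *jumps*, with sizes $s_\ell\in(0,1]$ and rates $b_\ell>0$. Its *cost* is $a+\sum_\ell s_\ell b_\ell$. With independent Poisson processes $\Pi_\ell$ of rates $b_\ell$, we put
$$X_P(y)=ay+\sum_\ell s_\ell\,\Pi_\ell(y),\qquad f_P(y)=\Pr[X_P(y)\ge1].$$

**Definition 3** A *mixture* is a probability distribution on finitely many schemes. Its cost is the largest cost of these schemes. We write $F(y)=\mathbf E_Pf_P(y)$, and we call the mixture *valid* if $F(y)\ge y$ for all $y\in[0,1]$. The constant $\gamma$ is the infimum of the costs of valid mixtures.

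To *magnify* a scheme by $\kappa\ge1$ means to multiply the drift and the sizes by $\kappa$, and then to cut the sizes at 1. This turns $f_P(y)$ into $\Pr[X_P(y)\ge1/\kappa]$. To *accelerate* it by $\kappa$ means to multiply the drift and the rates by $\kappa$. This turns $f_P(y)$ into $f_P(\kappa y)$. Each operation multiplies the cost by at most $\kappa$.

*Example 1* Take drift $3/2$ and one jump, of size 1 and rate $\frac32\ln3$. Then $f_P(y)=1-3^{-3y/2}\ge y$ for $y<2/3$, by concavity, and $f_P(y)=1$ for $y\ge2/3$. Thus this single scheme is valid, with cost about 3.148.

**Lemma 1** $2.375\le\gamma\le2.6$.

*Proof* For the upper bound, let $P_a$ have drift $a$, a jump of size 1 and rate $2.45-0.97a$, and a jump of size $1-a/5$ and rate $0.15$. Its cost is 2.6. From time $1/5$ on, any one jump suffices to reach level 1. Hence
$$1-f_{P_a}(y)\le\begin{cases}e^{-(2.45-0.97a)y}&\text{if }y<1/5,\\ e^{-(2.6-0.97a)y}&\text{if }1/5\le y<1/a,\\ 0&\text{if }y\ge1/a.\end{cases}$$
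Mix the seven schemes of Table 1, and let $S(y)$ be the corresponding average of these bounds.

**Table 1** A valid mixture of cost 2.6

| $a$ | 1.08 | 1.18 | 1.32 | 1.50 | 1.72 | 2.00 | 2.50 |
|---|---|---|---|---|---|---|---|
| Probability | .310 | .236 | .184 | .121 | .074 | .045 | .030 |
| Left limit of $S$ at $1/a$, at most | .0737 | .1520 | .2418 | .3324 | .4177 | .4989 | .5971 |
| $1-1/a$, at least | .0740 | .1525 | .2424 | .3333 | .4186 | .5000 | .6000 |

The breakpoints of $S$ are $1/5$ and the seven values $1/a$. We have $S(0)=1$. The function $S$ is convex between breakpoints, jumps downwards at each of them, and vanishes after the last. So $S(y)\le1-y$ needs to be checked only for the left limits at the breakpoints. At $1/5$ the left limit is below $0.7946$, and the other seven are in the table.

For the lower bound, suppose that a valid mixture has cost at most $c=2.375$. For a scheme $P$ of the mixture, let $b$ be the total rate of its jumps of size 1. Since $f_P(1)=1$ and with positive probability no jump occurs, the drift is at least 1. Hence $u:=c-b\ge1$. Since $f_P(y)=by+O(y^2)$ as $y\to0$, validity gives $\mathbf Eb\ge1$, that is, $\mathbf Eu\le c-1$.

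Remove the jumps of size 1 from $X_P$, and let $\Theta\le1$ be the first time at which the remaining process reaches 1. This process has mean at most $u$ per unit time, so Wald's identity gives $\mathbf E\Theta\ge1/u$. Also $1-f_P(y)=e^{-by}\Pr[\Theta>y]$. By Jensen's inequality,
$$\int_0^1e^{(c-1)y}(1-f_P(y))\,dy=\mathbf E\int_0^\Theta e^{(u-1)y}dy\ \ge\ \int_0^{1/u}e^{(u-1)y}dy=:\varphi(u).$$

The function $\varphi$ is decreasing and convex for $u\ge1$. Indeed, with $v=1-1/u$ we have $\varphi=(1-v)(e^v-1)/v$, and so
$$-\frac{d\varphi}{du}=(1-v)^2g(v),\qquad g(v)=\sum_{n\ge1}\frac{n^2v^{n-1}}{(n+1)!}.$$
Comparing coefficients gives $g'\le\frac43g$, so $(1-v)^2g(v)$ decreases on $[0,1)$.

Averaging over the mixture and using $1-F(y)\le1-y$, we obtain
$$\varphi(c-1)\le\int_0^1e^{(c-1)y}(1-y)\,dy=\frac{e^{c-1}-c}{(c-1)^2}.$$
The left side is $\frac83(e^{3/11}-1)>0.8361$, and the right side is less than $0.8358$. This is a contradiction. □

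The next lemma shows that it is enough to test validity approximately, on a finite grid.

**Lemma 2** *For every $\varepsilon\in(0,1/10]$ there are an integer $N$ and a number $\eta>0$ with the following property. If $1\le c\le3$ and a mixture of cost at most $c$ satisfies $F(h/N)\ge h/N-\eta$ for $h=1,\dots,N$, then $\gamma\le c(1+\varepsilon)/(1-2\varepsilon)$.*

*Proof* Put $\delta=\varepsilon^3/12$ and $\rho=3/\delta$. Choose $N$, and then $\eta$, so that
$$t_0:=\frac{\lceil4/\varepsilon\rceil}{N}\le\frac{\varepsilon}{4\rho^2},\qquad \eta+\frac{\eta e^\rho}{2\varepsilon}\le\frac{\varepsilon}{4N}.$$
For a scheme $P$ of the mixture, form $P'$ by deleting the jumps of size less than $\delta$ and adding their cost to the drift. The remaining jumps have total rate at most $\rho$. The difference $X_P(t)-X_{P'}(t)$ has mean 0 and variance at most $3\delta t$. Chebyshev's inequality gives
$$f_P(t)\le\Pr[X_{P'}(t)\ge1-\varepsilon]+\varepsilon t/4.\tag{2}$$

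Suppose that the drift of $P'$ is less than $1-2\varepsilon$. By Markov's inequality, the drift and the small jumps of $P$ total less than 1 at time 1 with probability at least $2\varepsilon$. Independently, no other jump occurs with probability at least $e^{-\rho}$. Hence $1-f_P(1)\ge2\varepsilon e^{-\rho}$. As $1-F(1)\le\eta$, such schemes have total probability at most $\eta e^\rho/(2\varepsilon)$. For each of them, we redefine $P'$ as the scheme with drift 1 and no jumps. Now let
$$G(t)=\mathbf E_P\Pr[X_{P'}(t)\ge1-\varepsilon],\qquad H(t)=\mathbf E_P\Pr[X_{P'}(t)\ge1-2\varepsilon].$$
Then $H(t)=1$ for $t\ge1$. By (2) and the choice of $\eta$, we have $G(t)\ge(1-\varepsilon/2)t$ at the grid points $t=h/N$. We claim that
$$H(t)\ge(1-3\varepsilon/4)\,t\quad\text{for all }t\in[0,1].\tag{3}$$

If $t\ge t_0$, rounding $t$ down to the grid loses at most $1/N\le\varepsilon t/4$. Then (3) follows because $H\ge G$ and $G$ is nondecreasing.

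For $t<t_0$, let $\beta\le\rho$ be the total rate of the jumps of $P'$ of size at least $1-2\varepsilon$. The drift contributes at most $3t_0\le\varepsilon$ by time $t_0$. So $X_{P'}(t_0)\ge1-\varepsilon$ requires either one of these jumps or at least two jumps. Therefore
$$(1-\varepsilon/2)t_0\le G(t_0)\le t_0\,\mathbf E\beta+\rho^2t_0^2/2.$$
It follows that
$$H(t)\ge\mathbf E(1-e^{-\beta t})\ge t\,\mathbf E\beta-\rho^2t^2/2\ge(1-\varepsilon/2-\rho^2t_0)\,t,$$
which proves (3).

Finally, magnify each $P'$ by $1/(1-2\varepsilon)$ and accelerate it by $1+\varepsilon$. The function $F$ of the new mixture is $H((1+\varepsilon)y)$. This is at least $y$ on $[0,1]$, because $(1-3\varepsilon/4)(1+\varepsilon)\ge1$. □

**Corollary 3** *Let $1\le c<\gamma$. There are an integer $N$, a distribution $\mu$ on $\{1/N,2/N,\dots,1\}$ with rational probabilities, and $\eta>0$ such that every scheme $P$ of cost at most $c$ satisfies*
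$$\mathbf E_{y\sim\mu}f_P(y)\le\bar y-\eta,\qquad\text{where }\bar y=\mathbf E_{y\sim\mu}\,y.$$

*Proof* Apply Lemma 2 with $\varepsilon$ so small that $c(1+\varepsilon)/(1-2\varepsilon)<\gamma$. The vectors $(F(h/N)-h/N+\eta)_{h\le N}$ of the mixtures of cost at most $c$ form a convex set that misses the nonnegative orthant. A separating hyperplane gives a probability vector $\mu$ whose inner product with each of them is nonpositive. After halving $\eta$, we can perturb $\mu$ to a rational one. □

*Remark 1* Lemma 2 also shows that $\gamma$ is computable. Given $c\le 2.6$ and a small $\varepsilon$, take $N$ and $\eta$ from its proof. In a scheme of cost at most $c$, turn the jumps smaller than $\eta\varepsilon^2/12$ into drift, and magnify by $1/(1-\varepsilon)$. Then round the sizes, the rates and the drift up to sufficiently fine rational grids. As in (2), $f_P$ drops by at most $\eta/4$ on $[0,1]$. The result belongs to an explicit finite family of schemes of cost $c(1+O(\varepsilon))$. Compute their values $f_P(h/N)$ within $\eta/4$, and test by linear programming whether some mixture of them reaches $h/N-\eta/2$ for all $h$. If so, $\gamma\le c(1+O(\varepsilon))$. If not, $\gamma\ge c$.

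## 3 Inapproximability results

An instance of *Label Cover* consists of a bipartite graph $(V,U;E)$, two alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling $\phi$ assigns elements of $\Sigma$ to $V$ and elements of $\Gamma$ to $U$. It satisfies the edge $e=vu$ if $\pi_e(\phi(v))=\phi(u)$. The instance is *regular* if all vertices of $V$ have the same degree and all vertices of $U$ have the same degree.

**Theorem 4** (Arora et al. [2], Raz [13]; see [8] for regularity) *For every $\delta>0$ there are fixed alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish regular instances in which some labeling satisfies all edges from regular instances in which no labeling satisfies more than a fraction $\delta$ of the edges.*

We also need to compare random walks with schemes.

**Lemma 5** *Let $\varepsilon\in(0,1/10]$ and $c_0\le3$. Let $Z_1,\dots,Z_k$ be independent and identically distributed, nonnegative, and with finitely many values. If $\mathbf E\min(Z_1,1)\le c_0/k$, then there is a scheme $P$ of cost at most $c_0/(1-2\varepsilon)$ such that, for all $h\le k$,*
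$$\Pr[Z_1+\dots+Z_h\ge1-\varepsilon]\le f_P(h/k)+\frac{4}{\varepsilon^2k^{1/3}}.$$

*Proof* Cutting the $Z_\ell$ at 1 does not change the event, so assume $Z_\ell\le1$. Put $\beta=k^{-1/3}$. Write $Z_\ell=Z'_\ell+Z''_\ell$, where $Z'_\ell=Z_\ell$ if $Z_\ell<\beta$ and $Z'_\ell=0$ otherwise. Let $P_0$ have drift $a=k\,\mathbf EZ'_1$ and, for each value $s\ge\beta$ of $Z_1$, a jump of size $s$ and rate $k\Pr[Z_1=s]$. Its cost is at most $c_0$.

The sum $\sum_{\ell\le h}Z'_\ell$ has mean $ah/k$ and variance at most $3\beta$. So it exceeds its mean by more than $\varepsilon$ with probability at most $3\beta/\varepsilon^2$.

Let $q=\Pr[Z_1\ge\beta]\le3/(k\beta)$. Each $Z''_\ell$ is the sum of a Bernoulli$(q)$ number of copies of $Z_1$ conditioned on $Z_1\ge\beta$. The Bernoulli$(q)$ and Poisson$(q)$ laws are at total variation distance at most $q^2$. Hence $\sum_{\ell\le h}Z''_\ell$ is within total variation distance $kq^2\le9/(k\beta^2)$ of $X_{P_0}(h/k)-ah/k$.

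The required probability is therefore at most $\Pr[X_{P_0}(h/k)\ge1-2\varepsilon]+(3/\varepsilon^2+9)k^{-1/3}$. Take for $P$ the scheme $P_0$ magnified by $1/(1-2\varepsilon)$. □

*The reduction* Fix $c$ with $1\le c<\gamma$, and choose $\varepsilon\in(0,1/10]$ with $c_1:=(c+\varepsilon)/(1-2\varepsilon)<\gamma$. Let $N,\mu,\eta,\bar y$ be given by Corollary 3 for $c_1$. Choose, in this order, a multiple $k$ of $N$, numbers $M,\theta>0$, an integer $t$ and a number $\delta>0$ so that each of
$$\frac4{\varepsilon^2k^{1/3}},\qquad\frac{3k}M,\qquad\frac{\theta M}{\varepsilon^2},\qquad\frac{k^2}{t\varepsilon^2},\qquad\frac{\delta k^2M^2}{\theta^2}\tag{4}$$
is at most $\eta/6$. All these constants depend only on $c$. Take an instance from Theorem 4 for this $\delta$.

A *block* is a tuple $B\in V^t$, so there are $n=|V|^t$ blocks. The columns of our matrix are the pairs $(B,\alpha)$ with $\alpha\in\Sigma^t$.

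A *probe* at $u\in U$ is a triple $q=(e,g,B)$ formed by an edge $e=vu$, a position $g\le t$, and a block $B$ with $B_g=v$. We put $\pi_q(\alpha)=\pi_e(\alpha_g)$. By regularity, a uniform probe at a uniform $u$ has a uniform edge and a uniform block.

The rows are the outcomes of the following experiment.

1. Choose $u\in U$ uniformly, and then independent uniform probes $q_1,\dots,q_k$ at $u$.
2. Choose a uniform map $\omega:\Gamma\to\{1,\dots,k\}$.
3. Choose $y$ according to $\mu$, and put $h=yk$.

The row has a 1 in column $(B,\alpha)$ if, for some $\ell\le h$, the block of $q_\ell$ is $B$ and $\omega(\pi_{q_\ell}(\alpha))=\ell$. Its other entries are 0. We repeat rows according to the rational probabilities of $\mu$, so that the experiment selects a uniform row. The resulting matrix $R^0$ is built in polynomial time. Let $T_0$ be its number of rows, and let $p_0=\bar yT_0$. For any fixed $\sigma\in\Gamma$, $p_0$ is the number of rows with $\omega(\sigma)\le h$, so it is a positive integer.

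**Lemma 6** *If some labeling satisfies all edges, then some $x\ge0$ with $|x|=n$ covers at least $p_0$ rows of $R^0$.*

*Proof* Let $\phi$ be the labeling. Give weight 1 to each column $(B,\phi(B))$, where $\phi$ is applied coordinatewise. Every probe $q$ at $u$, with block $B$, has $\pi_q(\phi(B))=\phi(u)$. So if $\ell:=\omega(\phi(u))$ is at most $h$, the column chosen in the block of $q_\ell$ covers the row. This happens with probability $\bar y$. □

**Lemma 7** *If no labeling satisfies more than a fraction $\delta$ of the edges, then every $x\ge0$ with $|x|\le cn$ covers fewer than $p_0$ rows of $R^0$.*

*Proof* Let $m(B)=\sum_\alpha x(B,\alpha)$. Its average over the blocks is at most $c\le3$. For a probe $q$ with block $B$, put
$$m_q=m(B),\qquad w_q(\sigma)=\sum_{\alpha:\,\pi_q(\alpha)=\sigma}x(B,\alpha),\qquad H_q=\{\sigma\in\Gamma:w_q(\sigma)\ge\theta\}.$$
The product of a random row with $x$ is at most
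$$Y=\sum_{\ell\le h}\sum_{\sigma\in\Gamma}w_{q_\ell}(\sigma)\,\mathbf 1[\omega(\sigma)=\ell].$$
It suffices to prove that $\Pr[Y\ge1]<\bar y$.

*Step 1: the sets $H_{q_\ell}$ are usually disjoint.* Call $(q_1,\dots,q_k)$ *good* if $m_{q_\ell}\le M$ for all $\ell$ and the sets $H_{q_\ell}$ are pairwise disjoint. By Markov's inequality, the first condition fails with probability at most $3k/M$.

Consider the following random labeling, with all vertices acting independently. A vertex $v\in V$ picks a uniform pair $(g,B)$ with $B_g=v$. It then picks $\alpha$ with probability $x(B,\alpha)/m(B)$, and takes the label $\alpha_g$. A vertex $u\in U$ picks a uniform probe $q$ at $u$, and takes the label $\sigma$ with probability $w_q(\sigma)/m_q$. If a denominator is zero, the label is arbitrary.

For a uniform edge $e=vu$, the triple $(e,g,B)$ and the probe $q$ are distributed as $q_1$ and $q_2$. Suppose that $m_{q_1},m_{q_2}\le M$ and that $H_{q_1}$ meets $H_{q_2}$. Then the edge is satisfied with conditional probability at least $(\theta/M)^2$. So this event has probability at most $\delta M^2/\theta^2$. A union bound over the pairs of probes gives
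$$\Pr[(q_1,\dots,q_k)\text{ is not good}]\le\frac{3k}M+\frac{\delta k^2M^2}{\theta^2}.\tag{5}$$

*Step 2: $Y$ behaves like a random walk.* Take new independent Bernoulli$(1/k)$ variables $\xi_{\ell,\sigma}$, and put
$$Z_\ell=\sum_{\sigma\in H_{q_\ell}}w_{q_\ell}(\sigma)\,\xi_{\ell,\sigma}+\frac1k\sum_{\sigma\notin H_{q_\ell}}w_{q_\ell}(\sigma).$$
Condition on $h$ and on a good tuple of probes. The terms of $Y$ with $\sigma\in H_{q_\ell}$ involve distinct labels $\sigma$. Their sum therefore has the same law as the corresponding part of $Z_1+\dots+Z_h$.

The other terms of $Y$, grouped by $\sigma$, form a sum of independent variables with values in $[0,\theta]$. Its mean is the remaining part of $Z_1+\dots+Z_h$, and is at most $M$. Its variance is thus at most $\theta M$. By Chebyshev's inequality, under this conditioning,
$$\Pr[Y\ge1]\le\Pr[Z_1+\dots+Z_h\ge1-\varepsilon]+\theta M/\varepsilon^2.\tag{6}$$

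*Step 3: almost every $u$ sees the average weight.* Given $u$ alone, the $Z_\ell$ are independent and identically distributed. Let $\psi(B)=\min(m(B),k)$, and let $c_u$ be the mean of $\psi(B)$ over the probes at $u$. Since $\mathbf E[Z_1\mid q_1]=m_{q_1}/k$, concavity gives
$$\mathbf E[\min(Z_1,1)\mid u]\le c_u/k.$$
Moreover $\mathbf Ec_u=\mathbf E\psi\le c$.

For a uniform block $B$, let $\psi_g(v)=\mathbf E[\psi(B)\mid B_g=v]$. The functions $\psi_g(B_g)-\mathbf E\psi$ are the projections of $\psi-\mathbf E\psi$ on $t$ mutually orthogonal subspaces. Hence $\sum_g\mathrm{Var}\,\psi_g\le\mathrm{Var}\,\psi\le k^2$. The number $c_u$ is the mean of $\psi_g(v)$ over a uniform position $g$ and a uniform edge $vu$ at $u$. By Jensen's inequality and regularity,
$$\mathrm{Var}\,c_u\le\frac1t\sum_g\mathrm{Var}\,\psi_g\le\frac{k^2}t,\qquad\text{so}\qquad\Pr[c_u>c+\varepsilon]\le\frac{k^2}{t\varepsilon^2}.\tag{7}$$

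Now let $c_u\le c+\varepsilon$. Lemma 5 gives a scheme of cost at most $c_1$, which does not depend on $h$. Averaging over $y$ and applying Corollary 3, we get
$$\Pr[Z_1+\dots+Z_h\ge1-\varepsilon\mid u]\le\bar y-\eta+\frac4{\varepsilon^2k^{1/3}}.\tag{8}$$
The errors in (5)–(8) are the five quantities in (4). Therefore $\Pr[Y\ge1]\le\bar y-\eta+5\eta/6<\bar y$. □

**Theorem 8** *Let $1\le c<\gamma$. Given a 0–1 matrix and an integer $n$, it is NP-hard to distinguish $z^*\ge1/n$ from $z^*<1/(cn)$.*

*Proof* Append to $R^0$ exactly $T_0-p_0$ rows of ones and $p_0-1$ rows of zeros. Then $T=2T_0-1$ and $p=T_0$. A vector $x$ with $|x|\ge1$ covers at least $p$ rows of the new matrix if and only if it covers at least $p_0$ rows of $R^0$.

In the case of Lemma 6, the weights $x/n$ have median at least $1/n$. In the case of Lemma 7, no feasible $\lambda$ has median at least $1/(cn)$, since $x=cn\lambda$ would then contradict the lemma. □

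## 4 Approximation algorithms

### 4.1 Rounding the linear relaxation

A scheme uses a Poisson number of jumps. To control the cost, we replace it by a fixed number of random draws.

**Lemma 9** *Let $b,\tau>0$, let $d\ge1$ be an integer, and put $n=\lceil b\tau\rceil+d-1$. Let $y\ge0$ and $y/\tau\le q\le1$. Then $\min(\mathrm{Bin}(n,q),d)$ stochastically dominates $\min(\mathrm{Poisson}(by),d)$.*

*Proof* Take $n$ independent exponential clocks of rate $1/\tau$. The number that ring by time $y$ is binomial, with success probability $1-e^{-y/\tau}\le q$. The waiting times for the first $d$ rings are independent and exponential, with rates $n/\tau,\dots,(n-d+1)/\tau$. All these rates are at least $b$. So the first $d$ rings can be coupled to occur no later than the first $d$ points of a Poisson process of rate $b$. □

**Theorem 10** *For every $c_0>\gamma$ there are a constant $C_0\ge1$ and a deterministic polynomial time algorithm that, for every 0–1 matrix, returns a feasible $\lambda$ with*
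$$\mathrm{med}\{R\lambda\}\ge\frac{z^*}{c_0+C_0z^*}.$$

*Proof* Fix a valid mixture of cost less than $c_0$. Increasing a drift, a size or a rate does not decrease $f_P$, so we may assume that these parameters are rational. Let $L\ge 1$ bound the number of jumps of its schemes, and put $C_0=2L$.

If fewer than $p$ rows are nonzero, then $z^*=0$ and any $\lambda$ will do. Otherwise, solve the linear program
$$\tau=\min\Big\{|x|:\ x\ge0,\quad 0\le y_i\le1,\quad y_i\le R_ix\ \text{ for all } i,\quad\sum_iy_i\ge p\Big\}.$$
Let $(x,y)$ be an optimal solution. By (1), $\tau\le1/z^*$. Also $0<\tau\le K$.

Given a scheme $P$, put $d_\ell=\lceil1/s_\ell\rceil$ and $n_\ell=\lceil b_\ell\tau\rceil+d_\ell-1$. Start from the vector $ax$. For each $\ell$, make $n_\ell$ independent draws of a column from the distribution $x/\tau$, and at each draw add $s_\ell$ to the weight of the drawn column. Call the result $x'$. Since $s_\ell d_\ell\le2$, we always have
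$$|x'|\le a\tau+\sum_\ell s_\ell(b_\ell\tau+d_\ell)\le c_0\tau+C_0.$$

Because $R$ is a 0–1 matrix, $R_ix'=aR_ix+\sum_\ell s_\ell W_\ell$, where the $W_\ell$ are independent with laws $\mathrm{Bin}(n_\ell,R_ix/\tau)$. The event $R_ix'\ge1$ depends only on the values $\min(W_\ell,d_\ell)$, and is increasing in them. By Lemma 9, its probability is at least $f_P(y_i)$. Validity gives
$$\mathbf E_P\sum_if_P(y_i)\ge\sum_iy_i\ge p.$$
So for some scheme of the mixture, the expected number of covered rows is at least $p$.

For each scheme, we fix the $O(K)$ draws one at a time, never decreasing the conditional expectation of the number of covered rows. This expectation can be computed exactly, since each row has at most $\prod_\ell(d_\ell+1)$ cases with binomial probabilities. One of the resulting vectors $x'$ covers at least $p$ rows, and we return $x'/|x'|$. □

### 4.2 A randomized search

Theorem 10 is weak when $z^*$ is bounded away from zero. For this case we use a different method, which applies to all entries in $[0,1]$.

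Let $1/\varepsilon$ be a positive integer, and let $z\in[\varepsilon,1]$ be a target value. Put $J_i=\{j:r_{ij}\ge z-\varepsilon\}$. Write $w(J)=\sum_{j\in J}w_j$, and let $e_j$ be the $j$-th unit vector.

> **Search**$(z)$
>
> Set $w_j=1/K$ for all $j$. Repeat the following at most $\lfloor2\varepsilon^{-2}\ln K\rfloor+1$ times, and report failure if nothing has been returned.
>
> 1. Let $I=\{i:R_iw<z-\varepsilon\}$ and $D=|I|-(T-p)$. If $D\le0$, return $w$.
> 2. If some column $j$ belongs to $J_i$ for at least $D$ rows $i\in I$, return $(w+e_j)/2$.
> 3. Select each $i\in I$ with probability $w(J_i)/D$. With the remaining probability, report failure.
> 4. Let $\nu=w(J_i)$. If $\nu\ge2^{-4/\varepsilon}$, multiply each $w_j$ by $1+\varepsilon r_{ij}$. Otherwise, multiply each $w_j$ with $j\in J_i$ by $\lfloor1/\nu\rfloor$. Normalize $w$ so that $|w|=1$.

Step 3 is well defined: if Step 2 does not return, then
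$$\sum_{i\in I}w(J_i)=\sum_jw_j\,|\{i\in I:j\in J_i\}|<D.$$
Since $R\ge0$, any returned vector has median at least $(z-\varepsilon)/2$.

**Lemma 11** *If all entries lie in $[0,1]$ and $\varepsilon\le z\le z^*$, then Search$(z)$ returns a vector with probability at least $K^{-C}$, where $C=6/\varepsilon^3$.*

*Proof* Let $\lambda^*$ be optimal, and let $S=\{i:R_i\lambda^*\ge z\}$. As $|S|\ge p$, we always have $|S\cap I|\ge D$. Consider the relative entropy
$$\Phi(w)=\sum_j\lambda^*_j\ln(\lambda^*_j/w_j).$$
It is nonnegative, and initially at most $\ln K$. Let $\Delta_i$ be its decrease in Step 4 when row $i$ is selected. We claim that every $i\in S\cap I$ satisfies
$$\Delta_i\ge\varepsilon^2/2\qquad\text{and}\qquad C\Delta_i\ge\ln(1/\nu).\tag{9}$$

Suppose that $\nu\ge2^{-4/\varepsilon}$. From $s-s^2/2\le\ln(1+s)\le s$ for $s\ge0$, we get
$$\Delta_i=\sum_j\lambda^*_j\ln(1+\varepsilon r_{ij})-\ln(1+\varepsilon R_iw)\ge\varepsilon z-\frac{\varepsilon^2}2-\varepsilon(z-\varepsilon)=\frac{\varepsilon^2}2.$$
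Then $C\Delta_i\ge3/\varepsilon\ge\ln(1/\nu)$.

Suppose instead that $\nu<2^{-4/\varepsilon}$. We have $z\le R_i\lambda^*\le\lambda^*(J_i)+z-\varepsilon$, so $\lambda^*(J_i)\ge\varepsilon$. In particular $\nu>0$, since all $w_j$ are positive. The multiplier is at least $1/(2\nu)$, and the normalizing sum is at most 2. Thus
$$\Delta_i\ge\varepsilon\ln(1/\nu)-2\ln2\ge\frac\varepsilon2\ln(1/\nu)\ge2\ln2,$$
and (9) holds again.

We now show by induction on $h$ that, if $h$ iterations remain and $\Phi(w)<h\varepsilon^2/2$, then a vector is returned with probability at least $e^{-C\Phi(w)}$. The statement is vacuous for $h=0$, and clear if Step 1 or Step 2 returns. Otherwise, by (9) and the induction hypothesis, the probability is at least
$$\sum_{i\in S\cap I}\frac{w(J_i)}D\,e^{-C(\Phi(w)-\Delta_i)}\ \ge\ \frac{|S\cap I|}D\,e^{-C\Phi(w)}\ \ge\ e^{-C\Phi(w)}.$$
Applying this to the initial vector proves the lemma. □

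**Theorem 12** *For every fixed $\varepsilon>0$ there is a randomized polynomial time algorithm that, for every matrix with entries in $[0,1]$, returns with probability at least $2/3$ a feasible $\lambda$ with $\mathrm{med}\{R\lambda\}\ge z^*/2-\varepsilon$.*

*Proof* We may assume that $1/\varepsilon$ is an integer. For each $z\in\{\varepsilon,2\varepsilon,\dots,1\}$, run Search$(z)$ independently $2K^C$ times. Return the best of the vectors found and of $e_1$.

If $z^*<\varepsilon$ there is nothing to prove. Otherwise, one of the targets satisfies $z^*-\varepsilon<z\le z^*$. By Lemma 11, with probability at least $1-e^{-2}$ we obtain a median of at least $(z-\varepsilon)/2\ge z^*/2-\varepsilon$.

For the running time, keep the weights as unnormalized integers. An update at most doubles their bit length, up to a polynomial additive term. There are $O(\log K)$ updates, so the lengths stay polynomial. The rational probabilities of Step 3 can be simulated with fair bits, with negligible total error. □

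### 4.3 The threshold

**Theorem 13** *Consider the Optimal Median Problem on 0–1 matrices, and let $\gamma\in[2.375,\,2.6]$ be the constant of Definition 3.*

(i) *For $c<\gamma$, no polynomial time algorithm has ratio $c$ unless* P = NP, *and no randomized polynomial time algorithm has ratio $c$ unless* RP = NP.

(ii) *For every fixed $c>\gamma$, there is a randomized polynomial time algorithm with ratio $c$.*

*Proof* An algorithm with ratio $c$ decides the problem of Theorem 8: evaluate the median of its output and compare it with $1/(cn)$. In the randomized case the error is one-sided. This proves (i).

For (ii), choose $c_0\in(\gamma,c)$, and let $C_0$ be given by Theorem 10. Put $z_0=(c-c_0)/C_0$. Since $c>2$, we can fix $\varepsilon$ with $0<\varepsilon\le(1/2-1/c)z_0$. Run the algorithms of Theorems 10 and 12, and return the better solution. If $z^*\le z_0$, the first has median at least $z^*/c$. If $z^*>z_0$, then with probability at least $2/3$ the second has median at least $z^*/2-\varepsilon\ge z^*/c$. □

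*Remark 2* The threshold is the same for the $\alpha$-quantile, for every fixed rational $\alpha\in(0,1)$. The algorithms work for the $p$-th largest entry with any $p$. In Theorem 8, take a suitable $T=O(T_0)$ whose corresponding rank $p$ satisfies $p\ge p_0$ and $T-p\ge T_0-p_0$. Then append $p-p_0$ rows of ones, and fill up with rows of zeros.

## 5 Future research

For 0–1 data, the approximability of the optimal median is now reduced to the value of one constant. A closed form for $\gamma$, or an interval narrower than that of Lemma 1, would be of interest. Randomness enters only in Sect. 4.2, and a deterministic version of the search would make the threshold exact under P ≠ NP alone.

For signed returns with entries in $[r^{Min},r^{Max}]$, an affine change of scale in Theorem 12 gives a median of at least $(z^*+r^{Min})/2-\varepsilon(r^{Max}-r^{Min})$. We have not shown that the factor $1/2$ is best possible in polynomial time. Finally, the exponent of the running time of the search is large, and reducing it would be the first step towards practical use.
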